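# Consistency analysis with convex losses for deep metric and similarity learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep metric learning decides whether two inputs have the same label by thresholding the distance between their embeddings, and it trains the embedding with a convex pairwise loss. We determine which calibrated convex losses lead this procedure to the Bayes rule when neither the network nor the embedding dimension is limited. Let $t^*(\eta)$ be the best score for a pair whose labels agree with probability $\eta$. A loss is consistent for every number of labels *if and only if* $t^*(\eta)=a_0-\sum_{j\ge1}a_j\eta^j$ with all $a_j\ge0$. For any other loss there is a smooth distribution, with $\eta$ bounded away from $1/2$, on which *every* near-minimizer of the risk stays away from the Bayes error under *every* choice of threshold. For margin losses we settle each fixed number $m\ge3$ of labels: consistency holds exactly when $t^*$ is linear. In particular, the hinge, logistic, exponential and contrastive losses all fail with three labels, while the least squares and squared hinge losses are consistent. We also give a learning rate for deep ReLU embeddings trained by least squares.

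## 1 Introduction

Metric and similarity learning seeks a score $d(x,x')$ that tells whether two inputs carry the same label. Let $(X,Y)$ and $(X',Y')$ be independent draws from a distribution $\rho$ on $\mathcal X\times\{1,\dots,m\}$, where $\mathcal X=[0,1]^p$ and the marginal $\rho_X$ has a density. A pair is declared similar when $d\le0$, so the error of $d$ is
$$\mathcal R(d)=\mathrm{Prob}\{Y=Y',\ d(X,X')>0\}+\mathrm{Prob}\{Y\ne Y',\ d(X,X')\le0\}.$$
Its minimum $\mathcal R^*$ over all measurable scores is the Bayes error. In place of $\mathcal R$, algorithms minimize an empirical version of the risk
$$\mathcal E(d)=\mathbb E\big[\mathbf 1_{[Y=Y']}\,\ell_+(d(X,X'))+\mathbf 1_{[Y\ne Y']}\,\ell_-(d(X,X'))\big],$$
where $\ell_+$ and $\ell_-$ are convex functions on an interval $I$. A *margin loss* has $\ell_\pm(s)=\ell(\pm s)$.

The score is computed from one embedding $f$ applied to both inputs. We treat the hypothesis spaces $\mathcal H$ given by
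$$\begin{aligned}
&\text{(D)}&& d(x,x')=\|f(x)-f(x')\|_2^q-b,&& b\in\mathbb R,\quad q\in(0,2]\text{ fixed},&& I=\mathbb R;\\
&\text{(S)}&& d(x,x')=b-\langle f(x),f(x')\rangle,&& b\in\mathbb R,&& I=\mathbb R;\\
&\text{(F)}&& d(x,x')=\|f(x)-f(x')\|_2^2-b_0,&& b_0>0\text{ fixed},&& I=[-b_0,\infty).
\end{aligned}$$
Here $f$ ranges over all bounded measurable maps into Euclidean spaces of all dimensions. Put $\mathcal E_{\mathcal H}=\inf_{d\in\mathcal H}\mathcal E(d)$. This infimum does not change if $f$ is required to be a ReLU network, since every such $f$ is a bounded limit in probability of ReLU networks. If $\mathcal E^*$ denotes the infimum over all measurable $I$-valued scores, a learned score $\hat d\in\mathcal H$ satisfies
$$\mathcal E(\hat d)-\mathcal E^*=\{\mathcal E(\hat d)-\mathcal E_{\mathcal H}\}+\{\mathcal E_{\mathcal H}-\mathcal E^*\}.\tag{1.1}$$
More data, larger networks and better optimization can remove only the first term. The basic question is whether doing so solves the task: does $\mathcal E(\hat d)\to\mathcal E_{\mathcal H}$ imply $\mathcal R(\hat d)\to\mathcal R^*$?

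Most theoretical work on metric learning bounds an estimation error [4, 10]. Zhou, Wang and Zhou [24] also controlled the approximation error. They found the true metric of the hinge loss and approximated it by a network with a clipped output, which lies outside the spaces above. They observed that the true metric can declare an input dissimilar to itself, and their experiments compare the clipped network with model (D). Their theorems do not cover (D) itself.

For unrestricted scores, consistency follows from classification calibration [3, 22]. Recent consistency results for contrastive learning concern unrestricted scores [12] or two separate encoders [13], and in both cases the second term of (1.1) vanishes. A shared embedding produces only kernels of negative type, and the resulting limits on representation are studied in [14, 19]. Those limits do not decide our question, because a score can have the correct sign while being far from the true metric. Consistency under other restrictions on the score is studied in [1, 5, 6], and class collapse under noisy labels in [11].

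This paper answers the question. Our contributions are the following.

- We characterize the calibrated convex losses that are consistent for every number of labels (Theorem 1). The pointwise minimizer $t^*$ must be a constant minus a power series with nonnegative coefficients. The result is a dichotomy: either every minimizing sequence attains the Bayes error on every distribution, or there is a smooth distribution on which none does, even with a tuned threshold.
- For margin losses we prove the same dichotomy for each fixed $m\ge3$ (Theorem 2). Only losses with $t^*(\eta)=a(1-2\eta)$ are consistent. Three labels is the exact point of failure for the hinge, logistic and exponential losses, and the contrastive loss of [7] also fails there (Corollary 1).
- The main tool is Lemma 4. Unless the loss fails, the geometric constraint can exert no force on an input whose self-similarity is exactly $1/2$. We use such inputs as probes and show that it can then exert no force anywhere. Correct signs therefore force correct values.
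- We prove a learning rate for a Euclidean distance between deep ReLU embeddings trained by least squares (Theorem 3). It allows inputs that are dissimilar to themselves.

Section 2 proves the general characterization. Section 3 treats a fixed number of labels, Section 4 gives the learning rate, and Section 5 concludes.

## 2 Consistency analysis under general losses

Let $\Delta_m$ be the probability simplex and $P_x\in\Delta_m$ the conditional distribution of $Y$ given $X=x$. As in [24], two labels agree with conditional probability $\eta(x,x')=\langle P_x,P_{x'}\rangle$, and
$$\mathcal E(d)=\mathbb E\,Q\big(\eta(X,X'),d(X,X')\big),\qquad Q(\eta,s)=\eta\ell_+(s)+(1-\eta)\ell_-(s).$$
We say that $d$ is *wrong* at a pair if $d>0$ and $\eta>1/2$, or if $d\le0$ and $\eta<1/2$. Then
$$\mathcal R(d)-\mathcal R^*=\mathbb E\big[|2\eta-1|\,\mathbf 1_{[d\text{ is wrong}]}\big].\tag{2.1}$$

The following assumption is in force throughout. For convex margin losses it is exactly classification calibration [3], which is needed even for unrestricted scores.

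**Assumption 1.** The functions $\ell_\pm:I\to[0,\infty)$ are continuous, convex and differentiable at $0$, with $\ell_+'(0)=-\ell_-'(0)=\kappa>0$.

Let $Q^*(\eta)=\inf_{s\in I}Q(\eta,s)$. For $\eta\in(0,1)$, let $T(\eta)$ be the set of minimizers and put $t^*(\eta)=\min T(\eta)$. The *true metric* is $t^*(\eta(x,x'))$.

**Lemma 1.**

(a) $Q(\eta,s)\ge\kappa\min\{\eta,1-\eta\}|s|$. Each $T(\eta)$ is a nonempty compact interval, and $T$ has a closed graph over $(0,1)$.

(b) $0\in T(1/2)$. The elements of $T(\eta)$ are positive for $\eta<1/2$ and negative for $\eta>1/2$.

(c) If $\eta<\eta'$, then $\max T(\eta')\le\min T(\eta)$. Hence $t^*$ is nonincreasing and right-continuous, and $T(\eta)$ is a single point for all but countably many $\eta$.

(d) $Q^*$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$.

**Proof.** Part (a) follows from continuity and $\ell_\pm(s)\ge\max\{0,\pm\kappa s\}$. Part (b) holds because $Q(\eta,\cdot)$ has derivative $\kappa(2\eta-1)$ at $0$.

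For (c), which is a variant of [24, Lemma 4], suppose that $s\in T(\eta)$, $s'\in T(\eta')$ and $s<s'$. With $\delta_\pm=\ell_\pm(s')-\ell_\pm(s)$, optimality gives
$$\tfrac{\eta}{1-\eta}\delta_++\delta_-\ge0\ge\tfrac{\eta'}{1-\eta'}\delta_++\delta_-.$$
Thus $\delta_+\le0\le\delta_-$. Since $\ell_+$ increases strictly to the right of $0$ and $\ell_-$ decreases strictly to the left of $0$, we get $s<0<s'$. By (b), $\eta\ge1/2\ge\eta'$, a contradiction. The remaining claims in (c) follow from the closed graph and the disjointness of the interiors of the $T(\eta)$.

Finally, $Q^*$ is a finite infimum of affine functions. It is therefore concave and upper semicontinuous, which gives (d). ∎

Our counterexamples have the following form. Take $P_0,\dots,P_k\in\Delta_m$ with all $\eta_{ij}=\langle P_i,P_j\rangle$ in $(0,1)\setminus\{1/2\}$, positive weights $w_i$, and disjoint closed cubes $A_i\subset\mathcal X$. Let $\rho_X$ be uniform on each $A_i$ with mass proportional to $w_i$, and let $P_x=P_i$ on $A_i$. We call this a *simple distribution*. The map $P_x$ extends to a $C^\infty$ map on $\mathcal X$, and $\eta$ is almost surely bounded away from $1/2$.

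**Definition 1.** A sequence $d_\nu\in\mathcal H$ is *minimizing* if $\mathcal E(d_\nu)\to\mathcal E_{\mathcal H}$. The loss is *consistent for $m$ labels* if $\mathcal R(d_\nu)\to\mathcal R^*$ for every $\rho$ with $m$ labels and every minimizing sequence. It *fails for $m$ labels* if there are a simple distribution with $m$ labels and $c>0$ such that, for all $d\in\mathcal H$,
$$\mathcal E(d)\le\mathcal E_{\mathcal H}+c\quad\Longrightarrow\quad\inf_{\beta\in\mathbb R}\mathcal R(d-\beta)\ge\mathcal R^*+c.$$

Failure is stronger than the negation of consistency. It applies to every algorithm whose risk tends to $\mathcal E_{\mathcal H}$, and it persists for all larger $m$.

### 2.1 Reduction to matrices of negative type

A symmetric matrix $t=(t_{ij})_{0\le i,j\le k}$ is of *negative type* if $v^\top tv\le0$ whenever $\sum_iv_i=0$. We do not require a zero diagonal. An equivalent condition is that
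$$K_{ij}=t_{i0}+t_{0j}-t_{ij}-t_{00}\tag{2.2}$$
defines a positive semidefinite matrix. A kernel is of negative type if all its finite matrices are. We write $\langle\Lambda,t\rangle=\sum_{i,j}\Lambda_{ij}t_{ij}$.

Suppose $A_0,\dots,A_k$ have positive probability and partition $\mathcal X$ up to a $\rho_X$-null set. Let $\mathbb E_{ij}$ denote expectation given $(X,X')\in A_i\times A_j$, and let $d_t$ be the step function equal to $t_{ij}$ on $A_i\times A_j$.

**Lemma 2.**

(a) For $d\in\mathcal H$, the matrix $\bar d=(\mathbb E_{ij}d)$ is of negative type.

(b) If $t$ is of negative type with entries in $I$, then $\mathcal E_{\mathcal H}\le\mathcal E(d_t)$.

**Proof.** (a) Constants and $-\langle u,u'\rangle$ are kernels of negative type, and so is $\|u-u'\|_2^q$ for $0<q\le2$ [15]. Given $v$ with $\sum_iv_i=0$, draw $N$ independent points from each $A_i$ and give each the coefficient $v_i/N$. Taking expectations in the defining inequality gives $v^\top\bar dv+O(1/N)\le0$. Let $N\to\infty$.

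(b) Choose vectors $g_i$ with $2\langle g_i,g_j\rangle=K_{ij}$. Then $\|g_i-g_j\|_2^2=t_{ij}-(t_{ii}+t_{jj})/2$. Divide the sets $A_i$ into finitely many cells of probability at most $1/N$. Assign orthonormal vectors to the cells, and let $e(x)$ be the vector of the cell containing $x$. For $b\ge-\min_it_{ii}$, put
$$f(x)=\Big(g_i,\ \sqrt{(t_{ii}+b)/2}\;e(x)\Big),\qquad x\in A_i.$$
Then $\|f(x)-f(x')\|_2^2=t_{ij}+b$ on $A_i\times A_j$, except that the distance is zero when both points lie in one cell. The exception has probability at most $1/N$. Letting $N\to\infty$ with $b=b_0$ proves the claim for (F).

For (D), rescale $f$ and choose the bias so that the score between different cells is $\frac{2b}{q}\big((1+t_{ij}/b)^{q/2}-1\big)$. Let $N\to\infty$ and then $b\to\infty$.

For (S) we use the constant shift of [14]. With $c_i=t_{i0}-t_{00}/2$ and $f=(\sqrt2g_i,\sqrt b-c_i/\sqrt b)$ on $A_i$, the score is $t_{ij}-c_ic_j/b$. Let $b\to\infty$. ∎

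**Lemma 3.** For every simple distribution there are a matrix $t$ of negative type with entries in $I$ and a positive semidefinite matrix $\Lambda$ such that $\Lambda\mathbf 1=0$, $\langle\Lambda,t\rangle=0$, and each $t_{ij}$ minimizes over $I$ the function
$$F_{ij}(s)=Q(\eta_{ij},s)+\lambda_{ij}s,\qquad\lambda_{ij}=\frac{\Lambda_{ij}}{w_iw_j}.$$
For any such pair $(t,\Lambda)$, every minimizing sequence satisfies $\mathbb E_{ij}F_{ij}(d_\nu)\to\min F_{ij}$ for all $i,j$.

**Proof.** By Lemma 1(a), the convex function $\Phi(t)=\sum_{i,j}w_iw_jQ(\eta_{ij},t_{ij})$ attains its minimum over the $I$-valued matrices of negative type. The polar of the cone of matrices of negative type is $\{\Lambda\succeq0:\Lambda\mathbf 1=0\}$. A small negative multiple of the identity is interior both to the cone and to the domain of $\Phi$, so Slater's condition holds.

Lagrange duality gives $\Lambda$ in the polar cone such that $\langle\Lambda,t\rangle=0$ and $t$ minimizes $\Phi+\langle\Lambda,\cdot\rangle$ over all symmetric $I$-valued matrices. This minimization separates over the entries, which proves the first claim.

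Let $w=\sum_iw_i$. For $d\in\mathcal H$, Lemma 2 gives $\langle\Lambda,\bar d\rangle\le0$ and
$$w^2\mathcal E(d)\ge\sum_{i,j}w_iw_j\mathbb E_{ij}F_{ij}(d)\ge\sum_{i,j}w_iw_j\min F_{ij}=\Phi(t)\ge w^2\mathcal E_{\mathcal H}.$$
The second claim follows. ∎

**Remark.** A small example shows what can go wrong. Take the hinge loss $\ell(s)=(1+s)_+$ on (D) or (S), with $P_0=(0.9,0.05,0.05)$, $P_1=(0.6,0.2,0.2)$ and weights $0.6$ and $0.4$. The vector $P_1$ is the self-dissimilar vector of [24]. Here $(\eta_{00},\eta_{01},\eta_{11})=(0.815,0.56,0.44)$.

Let $t\equiv-1$ and $\Lambda=0.024\,vv^\top$ with $v=(1,-1)^\top$. Each $F_{ij}$ has slope $\lambda_{ij}+\eta_{ij}-1<0$ to the left of $-1$ and slope $\lambda_{ij}+2\eta_{ij}-1>0$ immediately to its right. By Lemma 3, every minimizing sequence converges in probability to the constant $-1$. In the limit all pairs are declared similar, including the $16\%$ that the Bayes rule declares dissimilar.

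### 2.2 Behavior at the decision threshold

We first dispose of losses that, like the hinge loss, have more than one minimizer at $\eta=1/2$.

**Proposition 1.** If $T(1/2)\ne\{0\}$, then the loss fails for three labels.

**Proof.** Write $T(1/2)=[\alpha,\gamma]$ with $\alpha<\gamma$, and let $\pi$ be the projection onto this interval. The functions $B_\pm(s)=\ell_\pm(s)-\ell_\pm(0)\mp\kappa s$ are nonnegative, and
$$Q(\eta,s)=Q(\eta,0)+\kappa(2\eta-1)s+\eta B_+(s)+(1-\eta)B_-(s).\tag{2.3}$$
The convex function $B=B_++B_-$ vanishes exactly on $[\alpha,\gamma]$. Hence for every $\delta>0$ there is $C_\delta$ with
$$|s-\pi(s)|\le\delta+C_\delta B(s),\qquad s\in I.\tag{2.4}$$

Let $(\xi_0,\xi_1,\xi_2)=(8,-1,-4)$ and $(w_0,w_1,w_2)=(5,2,3)$. For small $\epsilon>0$, consider the simple distribution with
$$P_i=\big(\tfrac23+2\epsilon\xi_i,\ \tfrac16-\epsilon\xi_i,\ \tfrac16-\epsilon\xi_i\big),\qquad\eta_{ij}=\tfrac12+\epsilon(\xi_i+\xi_j)+6\epsilon^2\xi_i\xi_j.$$
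Suppose the loss does not fail. By (2.1) there are $d_\epsilon\in\mathcal H$ and $\beta_\epsilon$ such that $\mathcal E(d_\epsilon)\le\mathcal E_{\mathcal H}+\epsilon^2$ and $d_\epsilon-\beta_\epsilon$ is wrong on at most an $\epsilon$-fraction of each block $A_i\times A_j$.

Put $t^0_{ij}=(c_i+c_j)/2$ with $(c_0,c_1,c_2)=(\alpha,\alpha,\gamma)$. Its quadratic form vanishes on vectors with zero sum. Lemma 2(b) and (2.3) therefore give
$$\tfrac14\mathbb E B(d_\epsilon)+\kappa\,\mathbb E[(2\eta-1)d_\epsilon]\le\kappa\,\mathbb E[(2\eta-1)d_{t^0}]+\epsilon^2.\tag{2.5}$$
Since $2\eta-1=O(\epsilon)$ and $|s|\le C(1+B(s))$, it follows that $\mathbb EB(d_\epsilon)=O(\epsilon)$. By (2.4), $\mathbb E|d_\epsilon-\pi(d_\epsilon)|\to0$. Along a subsequence, the block means of $d_\epsilon$ and of $\pi(d_\epsilon)$ thus converge to one matrix $t$, which is of negative type and has entries in $[\alpha,\gamma]$.

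Dividing (2.5) by $\epsilon$ gives $\langle G,t\rangle\le\langle G,t^0\rangle$, where $G_{ij}=w_iw_j(\xi_i+\xi_j)$. With $v=(-2,1,1)^\top$,
$$M:=G+30\,vv^\top=\begin{pmatrix}520&10&0\\10&22&0\\0&0&-42\end{pmatrix}.$$
As $v^\top tv\le0=v^\top t^0v$, we have $\langle M,t\rangle\le\langle M,t^0\rangle$. The signs of the entries of $M$ force $t_{00}=t_{11}=\alpha$ and $t_{22}=\gamma$. Negative type then gives $t_{02}\ge(\alpha+\gamma)/2>t_{11}$.

However, $\eta_{02}>1/2>\eta_{11}$. Outside an $\epsilon$-fraction of each block, $\pi(d_\epsilon)\le\pi(\beta_\epsilon)$ on $A_0\times A_2$ and $\pi(d_\epsilon)\ge\pi(\beta_\epsilon)$ on $A_1\times A_1$. Hence $t_{02}\le t_{11}$, a contradiction. ∎

Call $P\in\Delta_m$ *critical* if $\|P\|_2^2=1/2$. Two independent inputs with the same critical vector lie exactly on the Bayes decision boundary. A positive diagonal multiplier in Lemma 3 would push such a pair across the boundary. Since the multiplier matrix is positive semidefinite, a zero on its diagonal removes an entire row. The next lemma makes this precise, using a region of large weight to fix the threshold.

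**Lemma 4.** Let $m\ge3$. Suppose $T(1/2)=\{0\}$ and the loss does not fail for $m$ labels. Let $P_0,\dots,P_k\in\Delta_m$ have all inner products $\eta_{ij}$ in $(0,1)$, with $P_0$ critical and $\eta_{0i}\le1/2$ for all $i$. Then there are a matrix $t$ of negative type and a positive semidefinite matrix $\lambda$ such that

(i) $t_{ij}$ minimizes $Q(\eta_{ij},s)+\lambda_{ij}s$ over $s\in I$;

(ii) row $i$ of $\lambda$ vanishes whenever $P_i$ is critical;

(iii) $K\lambda=0$, where $K$ is defined by (2.2).

In particular, $t_{00}=0$, and $t_{ij}\in T(\eta_{ij})$ whenever $P_i$ or $P_j$ is critical.

**Proof.** For large $N$, choose $P_i^N\in\Delta_m$ within $N^{-2}$ of $P_i$ such that $\|P_0^N\|_2^2>1/2$, and $\|P_i^N\|_2^2<1/2$ for each critical $P_i$ with $i\ge1$. To do so, move $P_0$ toward the vertex of its largest coordinate and the other critical vectors toward the barycenter. A further small perturbation makes all inner products $\eta_{ij}^N$ different from $1/2$. Take $w_0=N$ and $w_i=1$ for $i\ge1$, and let $t^N,\Lambda^N,\lambda^N,F_{ij}^N$ be given by Lemma 3.

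We first bound these matrices. Let $h_i=t^*(\eta_{0i})\ge0$, so that $h_0=0$. Fix $\epsilon>0$ with $-\epsilon\in I$, and set
$$t'_{ij}=h_i+h_j-\epsilon\mathbf 1_{[i=j\ge1]}\in I.$$
Since $\Lambda^N\mathbf 1=0$, we have $\langle\Lambda^N,t'\rangle=-\epsilon\sum_{i\ge1}\lambda_{ii}^N$. Summing the inequalities $F_{ij}^N(t_{ij}^N)\le F_{ij}^N(t'_{ij})$ with weights $w_iw_j$ gives
$$\epsilon\sum_{i\ge1}\lambda_{ii}^N+\sum_{i,j}w_iw_j\big[Q(\eta_{ij}^N,t_{ij}^N)-Q^*(\eta_{ij}^N)\big]\le\sum_{i,j}w_iw_j\big[Q(\eta_{ij}^N,t'_{ij})-Q^*(\eta_{ij}^N)\big].$$
If $i=0$ or $j=0$, then $t'_{ij}\in T(\eta_{ij})$, so the bracket on the right is $O(N^{-2})$ by Lemma 1(d). The right side is therefore bounded. All terms on the left are nonnegative. Thus $t^N$ is bounded by Lemma 1(a), and $(\lambda_{ij}^N)_{i,j\ge1}$ is bounded because it is positive semidefinite with bounded trace.

The identity $\Lambda^N\mathbf 1=0$ now shows that row $0$ of $\lambda^N$ tends to zero. It also gives
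$$\sum_{i,j\ge1}\lambda_{ij}^NK_{ij}^N=-\langle\Lambda^N,t^N\rangle=0.$$
Pass to a subsequence with $(t^N,\lambda^N)\to(t,\lambda)$. Then (i) holds and $\langle\lambda,K\rangle=0$. Both $\lambda$ and $K$ are positive semidefinite, so (iii) follows.

For (ii), it remains to exclude $\lambda_{ii}>0$ for a critical $P_i$ with $i\ge1$. In that case the pointwise limit $Q(1/2,s)+\lambda_{ii}s$ of $F_{ii}^N$ has a positive derivative at $0$. The pointwise limit $Q(1/2,s)$ of $F_{00}^N$ has $0$ as its only minimizer. We can therefore fix a small $\delta>0$ and then a large $N$ such that
$$F_{ii}^N(-2\delta)<F_{ii}^N(-\delta),\qquad F_{00}^N(0)<F_{00}^N(-\delta).$$
By convexity, $F_{ii}^N$ exceeds its minimum by a positive constant for $s\ge-\delta$, and so does $F_{00}^N$ for $s\le-\delta$.

By Lemma 3, every minimizing sequence for this distribution has $d_\nu<-\delta$ on $A_i\times A_i$ and $d_\nu>-\delta$ on $A_0\times A_0$, with conditional probability tending to one. But $\eta_{ii}^N<1/2<\eta_{00}^N$. Whatever threshold is used, the decision is wrong on nearly all of one of these two blocks. By (2.1) the loss fails, contrary to hypothesis. ∎

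### 2.3 Explicit form of the consistent losses

The positive direction rests on the following lemma. Its first part is the standard calibration argument [3, 22].

**Lemma 5.**

(a) If $\mathcal E_{\mathcal H}=\mathbb EQ^*(\eta)$, then $\mathcal R(d_\nu)\to\mathcal R^*$ for every minimizing sequence.

(b) Suppose $t^*$ is continuous and, for each $\omega\in(0,1)$, the kernel $t^*\big(\omega\langle P,P'\rangle+\frac{1-\omega}2\big)$ is of negative type on $\Delta_m$. Then $\mathcal E_{\mathcal H}=\mathbb EQ^*(\eta)$ for every $\rho$ with $m$ labels.

**Proof.** (a) Where $d$ is wrong we have $(2\eta-1)d\ge0$, so $Q(\eta,d)\ge Q(\eta,0)$ by convexity. The function $Q(\eta,0)-Q^*(\eta)$ is continuous on $[0,1]$ and positive for $\eta\ne1/2$. By (2.1), for every $\epsilon>0$,
$$\mathcal R(d)-\mathcal R^*\le\epsilon+C_\epsilon\big(\mathcal E(d)-\mathbb EQ^*(\eta)\big).$$

(b) Write $\eta_\omega=\omega\eta+(1-\omega)/2$. Approximate $P_x$ uniformly by maps with finitely many values in $\Delta_m$ and apply Lemma 2(b). Since $\eta_\omega\ge\omega\eta$ and $1-\eta_\omega\ge\omega(1-\eta)$, we obtain
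$$\mathcal E_{\mathcal H}\le\mathbb EQ(\eta,t^*(\eta_\omega))\le\omega^{-1}\mathbb EQ^*(\eta_\omega).$$
Let $\omega\to1$. The reverse inequality is immediate. ∎

**Theorem 1 (Characterization of consistency).** Let $\mathcal H$ be any of (D), (S), (F), and let Assumption 1 hold. If
$$t^*(\eta)=a_0-\sum_{j\ge1}a_j\eta^j\quad\text{on }(0,1),\qquad a_j\ge0\text{ for all }j,\tag{2.6}$$
then the loss is consistent for every number of labels. Otherwise it fails for some finite number of labels.

**Proof.** Products of positive semidefinite kernels are positive semidefinite. So (2.6) implies the hypothesis of Lemma 5(b) for every $m$, and consistency follows.

Conversely, suppose the loss fails for no $m$. By Proposition 1, $T(1/2)=\{0\}$, so Lemma 4 is available for every $m\ge3$. We construct probability vectors using *private* labels, each charged by one vector only. By the intermediate value theorem, a mass $\mu>0$ can be spread over finitely many private labels with any prescribed sum of squares in $(0,\mu^2]$.

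**Step 1: $t^*$ is not constant on any interval $(0,a)$.** Suppose $t^*=c$ on $(0,a)$, with $a$ maximal. By Lemma 1, $c>0$ and $T=\{c\}$ on $(0,a)$. The closed graph and $T(1/2)=\{0\}$ give $a<1/2$. Choose $0<z<y<x<1/\sqrt2$ with
$$y^2<a<xy,\qquad xz<a.$$
Then $\gamma=c-\max T(xy)$ is positive.

Take one vector with mass $x$ on label $1$, $N$ vectors with mass $y$ on it, and $N$ vectors with mass $z$ on it. Complete each with private labels so that it is critical. This is possible because $0<1/2-u^2\le(1-u)^2$ for $0<u<1/\sqrt2$.

Lemma 4 gives a matrix $t$ of negative type with zero diagonal. Its entries between the first vector and the second group are at most $c-\gamma$, and all its other off-diagonal entries equal $c$. Put $\alpha=c/\gamma$, and let $v$ take the values $1$, $-\alpha/N$ and $(\alpha-1)/N$ on the three groups. Then $\sum_iv_i=0$ and
$$v^\top tv=\sum_{i,j}v_iv_j(t_{ij}-c)\ge2\alpha\gamma-c\|v\|_2^2=c-O(1/N).$$
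This is positive for large $N$, a contradiction.

**Step 2: the true metric is of negative type on a family of test matrices.** Let $a>0$ and $u_1,\dots,u_k\ge0$ satisfy $\sqrt a+\max_iu_i<1$, and suppose each $T(a+u_iu_j)$ is a single point. We claim that
$$\big(t^*(a+u_iu_j)\big)_{1\le i,j\le k}\ \text{ is of negative type.}\tag{2.7}$$

We use two common labels, $k$ further labels called tags, and private labels. Fix a small $\epsilon>0$. For $1\le i\le k$, let $P_i$ have masses $\sqrt a$ and $u_i$ on the common labels and mass $\epsilon$ on tag $i$. Spread its remaining mass over private labels with sum of squares $\epsilon^2$. Then
$$\eta_{ij}=a+u_iu_j+2\epsilon^2\mathbf 1_{[i=j]},\qquad1\le i,j\le k.$$

By Step 1 and Lemma 1(c), there are $\alpha,\alpha'\in(0,\frac1{4k})$ such that $T(\epsilon\alpha)=\{c\}$ and $T(\epsilon\alpha')=\{c'\}$ with $c\ne c'$. Define probes $P_0,P_{k+1},\dots,P_{2k+1}$ as follows. Each has mass $\alpha$ on every tag, except that $P_{k+j}$ has mass $\alpha'$ on tag $j$ for $1\le j\le k$. The remaining mass of each probe exceeds $3/4$, and we spread it over private labels so that the probe is critical. The inner product of a probe with any other vector in the family lies in $(0,1/2)$.

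Apply Lemma 4 to these $2k+2$ vectors. By (ii), $\lambda$ is supported on $\{1,\dots,k\}^2$. Let $v$ be a column of $\lambda$. For each probe $P_l$, part (iii) gives
$$0=\sum_{i=1}^kK_{li}v_i=\sum_{i=1}^k(t_{l0}+c-t_{li})\,v_i.$$
For $l=2k+1$, all $t_{li}$ equal $c$, and $t_{l0}>0$ by Lemma 1(b). Hence $\sum_iv_i=0$. For $l=k+j$, the equation then reads $(c-c')v_j=0$.

Thus $\lambda=0$ and $t_{ij}\in T(\eta_{ij})$ for all $i,j$. Restrict $t$ to the indices $1,\dots,k$ and let $\epsilon\to0$. Lemma 1(a) gives (2.7).

**Step 3: the power series.** This step is the classical argument of Loewner and Horn [9], which belongs to the theory of entrywise positivity preservers [16, 18]. Let $\varphi=-t^*$, let $\chi$ be a smooth probability density supported in $(0,1)$, and set
$$\varphi_\delta(a)=\int\varphi(a+\delta s)\chi(s)\,ds,\qquad0<a<1-\delta.$$
For fixed $u_i$, the single-point condition in Step 2 excludes only countably many values of $a$. Integrating (2.7), we get $\sum_{i,j}v_iv_j\varphi_\delta(a+u_iu_j)\ge0$ whenever $\sum_iv_i=0$ and the $u_i\ge0$ are small enough.

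Fix $l\ge1$, and take $u_i=ih$ and $v_i=(-1)^{l-i}\binom li$ for $0\le i\le l$. The sum $\sum_iv_iu_i^j$ is zero for $j<l$ and equals $l!\,h^l$ for $j=l$. Taylor's formula gives
$$0\le l!\,h^{2l}\varphi_\delta^{(l)}(a)+O(h^{2l+2}),$$
so $\varphi_\delta^{(l)}\ge0$.

By right-continuity, $\varphi_\delta\to\varphi$ pointwise as $\delta\to0$. Hence $\varphi$ is nondecreasing and convex, and its forward differences of every positive order are nonnegative. Convexity shows that $\varphi(0+)$ is finite. Bernstein's theorem states that a continuous nonnegative function on $[0,1)$ with nonnegative forward differences of all orders is a power series with nonnegative coefficients [20, Chapter IV]. Applied to $\varphi-\varphi(0+)$, it yields (2.6) with $a_0=t^*(0+)>0$. ∎

**Remark.** The least squares loss $(1+s)^2$ and the squared hinge loss $(1+s)_+^2$ on $I=\mathbb R$ have $t^*(\eta)=1-2\eta$, so both are consistent. The compatibility of squared losses with inner products is familiar from spectral contrastive learning [8]. An asymmetric example is $\ell_+(s)=e^s$, $\ell_-(s)=e^s-2s$, for which $t^*(\eta)=\log2+\log(1-\eta)$.

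In particular, each of the three spaces contains scores with error arbitrarily close to $\mathcal R^*$; for (F), use the loss $(1+s/b_0)^2$. When a loss fails, good embeddings exist, but minimizing that loss does not select them.

**Remark.** In classification, the hinge loss can learn the decision boundary without learning the conditional probability. Theorem 1 rules this out for the spaces (D), (S) and (F). A loss that is consistent for all $m$ has no approximation error in (1.1) and has a strictly decreasing $t^*$, so its optimal score determines $\eta$.

## 3 Consistency with a fixed number of labels

The proof of Theorem 1 may use many labels. For margin losses, the symmetry $T(1-\eta)=-T(\eta)$ lets us work with three.

**Theorem 2 (Margin losses).** Let $\mathcal H$ be (D) or (S), let $m\ge3$, and let the loss be a margin loss satisfying Assumption 1. If $t^*(\eta)=a(1-2\eta)$ on $(0,1)$ for some $a>0$, then the loss is consistent for $m$ labels. Otherwise it fails for $m$ labels.

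**Proof.** The first claim follows from Theorem 1. For the second, it suffices to show that a loss which does not fail for three labels has $t^*$ of the stated form. By Proposition 1, such a loss has $T(1/2)=\{0\}$.

For $c\in(1/6,1/2)$, put $R(c)=\sqrt{3(c-1/6)(1/2-c)}$. Then $c^2-R(c)^2=(2c-1/2)^2\ge0$. For $\sigma\in(0,1)$, apply Lemma 4 to
$$P_0=\big(\tfrac12,\tfrac12,0\big),\quad P_1=\big(\tfrac{1+\sigma}2,\tfrac{1-\sigma}2,0\big),\quad P_2=\big(\tfrac{1-\sigma}2,\tfrac{1+\sigma}2,0\big),\quad P_3=\big(c+R(c),\,c-R(c),\,1-2c\big).$$
The vectors $P_0$ and $P_3$ are critical, and
$$\eta_{01}=\eta_{02}=\tfrac12,\quad\eta_{11}=\eta_{22}=1-\eta_{12}=\tfrac{1+\sigma^2}2,\quad\eta_{03}=c,\quad\eta_{13}=c+\sigma R(c),\quad\eta_{23}=c-\sigma R(c).$$

By Lemma 4, $\lambda$ is supported on the block $\{1,2\}^2$, and $t_{00}=t_{01}=t_{02}=0$. On this block $K=-t$, so (iii) gives $\sum\lambda_{ij}t_{ij}=0$. Let $\gamma=t^*(\eta_{12})>0$, and set $t'_{11}=t'_{22}=-\gamma$ and $t'_{12}=t'_{21}=\gamma$. By symmetry, $t'_{ij}\in T(\eta_{ij})$. Also $\sum\lambda_{ij}t'_{ij}\le0$, since $-t'$ is positive semidefinite. Summing (i) over the block gives
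$$\sum_{i,j=1}^2Q(\eta_{ij},t_{ij})\le\sum_{i,j=1}^2Q(\eta_{ij},t'_{ij})=\sum_{i,j=1}^2Q^*(\eta_{ij}).$$
Hence $t_{ij}\in T(\eta_{ij})$ on the block, and $t=t'$ there for all but countably many $\sigma$.

For such $\sigma$, the vector $v=(0,1,1,0)^\top$ satisfies $v^\top Kv=0$. Since $K$ is positive semidefinite, $Kv=0$. The last coordinate of this equation is $t_{13}+t_{23}=2t_{03}$. Therefore, whenever $T(c)$ is a single point,
$$t^*(c+h)+t^*(c-h)=2t^*(c)\quad\text{for all but countably many }h\in(0,R(c)).\tag{3.1}$$

Fix an open interval with closure in $(1/6,1/2)$, and a small $\delta>0$. Integrating (3.1) gives
$$t^*(c)=\frac1{2\delta}\int_{c-\delta}^{c+\delta}t^*(s)\,ds$$
for all but countably many $c$ in this interval. The right side is continuous and $t^*$ is monotone, so the identity holds throughout the interval. Repeated use of it shows that $t^*$ is smooth on $(1/6,1/2)$. By Lemma 1(c), $T$ is single-valued there, and (3.1) shows that the second derivative of $t^*$ vanishes.

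Thus $t^*$ is affine on $(1/6,1/2)$. Since $R(1/4)=1/4$, equation (3.1) at $c=1/4$ and monotonicity extend the same affine formula to $(0,1/2)$. Its limit at $1/2$ is $0$ by the closed graph. The symmetry of $T$ then gives $t^*(\eta)=a(1-2\eta)$ on $(0,1)$, with $a>0$ by Lemma 1(b). ∎

The contrastive loss of [7] charges $D^2$ to a pair with equal labels and $(1-D)_+^2$ to a pair with different labels, where $D=\|f(x)-f(x')\|_2$. In the variable $s=D^2-1/4$ it satisfies Assumption 1 with $\kappa=1$, on the space (F) with $b_0=1/4$.

**Corollary 1.** On (D) and (S), the hinge, logistic and exponential losses are consistent for two labels and fail for every $m\ge3$. The contrastive loss also fails for every $m\ge3$.

**Proof.** For $\eta\ne1/2$, the first three losses have $t^*(\eta)$ equal to $\mathrm{sgn}(1-2\eta)$, $\log\frac{1-\eta}\eta$ and $\frac12\log\frac{1-\eta}\eta$, respectively. They fail by Theorem 2.

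With two labels, $\eta(x,x')=(1+u(x)u(x'))/2$, where $u(x)=2\,\mathrm{Prob}\{Y=1\mid X=x\}-1$. For the hinge loss, $-\mathrm{sgn}\,u(x)\,\mathrm{sgn}\,u(x')$ is a pointwise optimal step function of negative type, so Lemmas 2(b) and 5(a) apply. For the other two losses, the kernel in Lemma 5(b) is a negative multiple of $\mathrm{artanh}(\omega uu')$. The Taylor coefficients of $\mathrm{artanh}$ are nonnegative, so Lemma 5 applies.

The contrastive loss has $T(\eta)=\{(1-\eta)^2-1/4\}$. The critical vectors of $\Delta_3$ form its inscribed circle, which has squared radius $1/6$. Take the vertices of a square on this circle. Adjacent vertices have inner product $1/3$, and opposite vertices have inner product $1/6$. If the loss did not fail, Lemma 4 and the test vector $(1,-1,1,-1)$ would give $t^*(1/6)\le2t^*(1/3)$. This reads $16/36\le14/36$, which is false. ∎

**Remark.** The corollary agrees with the positive hinge-loss results of [24]. Their network clips the score before the loss is applied, and a clipped score need not be of negative type. The corollary shows that this layer is essential. Without it, the hinge loss fails for inner products as well as for distances.

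## 4 Generalization analysis with deep ReLU embeddings

We now take the least squares loss $\ell(s)=(1+s)^2$. Its true metric is $d_\rho=1-2\eta$, and $\mathcal E(d)-\mathcal E(d_\rho)=\mathbb E(d-d_\rho)^2$. Write $P_x=(p_1(x),\dots,p_m(x))$.

**Assumption 2.** The density of $\rho_X$ is at most $\Gamma$. Each $p_i$ lies in the unit ball of $W^{r,\infty}([0,1]^p)$, where $r\in\mathbb N$. For some $\theta\ge0$ and all $s>0$, $\mathrm{Prob}\{|\eta-1/2|\le s\}\le C_\theta s^\theta$.

Constants in this section depend only on $p,r,m,\Gamma,\theta$ and $C_\theta$. We use three known results.

1. For $\epsilon\in(0,1/2)$, one ReLU architecture of depth $O(\log\frac1\epsilon)$ with $O(\epsilon^{-p/r}\log\frac1\epsilon)$ weights approximates every function in the unit ball of $W^{r,\infty}$ uniformly within $\epsilon$ [21].
2. A ReLU architecture of depth $L$ with $W$ weights has pseudo-dimension $O(LW\log W)$ [2]. A uniformly bounded class of pseudo-dimension $V$ has $L^2$ covering numbers at most $(C/s)^{CV}$ at scales $s\le1$, for every probability measure [17, Theorem 2.6.7].
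3. Consider a uniformly bounded class of symmetric scores with these covering numbers, a bounded true metric, and a loss that is Lipschitz on their range. Suppose the second moment of the excess loss is at most a constant times its mean. Then, with probability at least $1-\delta$, the minimizer of the empirical risk over all pairs from $n$ independent examples has excess risk at most $CVn^{-1}\log n\,\log^2(4/\delta)$ plus three times the approximation error [23, Theorem 1(a)].

Let $\epsilon=\frac14n^{-r/(2r+p)}$. Let $h_0,\dots,h_m$ range over networks with the architecture in item 1, with outputs clipped to $[0,2]$. For $1\le j\le n$, define the fixed tent function
$$\psi_j(x)=2n^2\big(\min\{x_1-\tfrac{j-1}n,\ \tfrac jn-x_1\}\big)_+.$$
Let $\mathcal H_n$ consist of the scores $\|f(x)-f(x')\|_2^2-3$, where $f$ is the ReLU network
$$f=\big(h_1,\dots,h_m,\ \min\{h_0,\psi_1\},\dots,\min\{h_0,\psi_n\}\big).$$
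The last $n$ coordinates implement the cells of Lemma 2.

**Theorem 3 (Excess error).** Suppose Assumption 2 holds, $n\ge2$, and $\hat d$ minimizes the empirical least squares risk over $\mathcal H_n$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$,
$$\mathcal R(\hat d)-\mathcal R^*\le C\Big(n^{-\frac{2r}{2r+p}}\log^4n\,\log^2\frac4\delta\Big)^{\frac{\theta+1}{\theta+2}}.$$

**Proof.** The function $p_0(x)=(2-\|P_x\|_2^2)^{1/2}$ takes values in $[1,\sqrt2]$ and has $W^{r,\infty}$ norm at most $C$. Moreover,
$$d_\rho(x,x')=\|P_x-P_{x'}\|_2^2+p_0(x)^2+p_0(x')^2-3.$$
Choose $h_i$ within $C\epsilon$ of $p_i$ for $0\le i\le m$. Outside an event of probability at most $5\Gamma/n$, the first coordinates of $X$ and $X'$ lie in different intervals of the grid $\{j/n\}$, at distance at least $n^{-2}$ from the grid. For such pairs the score is within $C\epsilon$ of $d_\rho$. All scores in $\mathcal H_n$ are uniformly bounded, so the approximation error is at most $C(\epsilon^2+1/n)$.

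At each $x$, at most one $\psi_j(x)$ is nonzero. The score is thus a Lipschitz function of the values $h_i(x)$ and $h_i(x')$, with a constant independent of $n$. Item 2 gives the required covering numbers with $V\le C\epsilon^{-p/r}\log^3n$. The excess loss is at most $C|d-d_\rho|$ in absolute value, so the moment condition in item 3 holds. Therefore
$$\mathbb E(\hat d-d_\rho)^2\le Cn^{-\frac{2r}{2r+p}}\log^4n\,\log^2(4/\delta).$$

Where $\hat d$ is wrong, $|d_\rho|\le|\hat d-d_\rho|$. Splitting (2.1) according to whether $|d_\rho|\le s$ gives
$$\mathcal R(\hat d)-\mathcal R^*\le Cs^{\theta+1}+s^{-1}\mathbb E(\hat d-d_\rho)^2.$$
Optimizing over $s>0$ completes the proof. ∎

**Remark.** For $\theta>0$, this bound is slower than the rate $n^{-(\theta+1)r/(p+(\theta+2)r)}$ proved in [24] for the clipped network, and we do not claim that it is optimal. It applies to an unclipped Euclidean distance, for which Corollary 1 shows that minimizing the hinge risk need not reach the Bayes error at all.

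## 5 Conclusion

We characterized the calibrated convex pairwise losses that make metric and similarity learning with a shared embedding Bayes consistent. The true metric must be a constant minus a power series in the same-label probability with nonnegative coefficients. Among margin losses, only those whose true metric is a multiple of the least squares one remain consistent once there are three labels. For the others, exact risk minimization fails regardless of embedding dimension or threshold tuning.

Two questions are left open: the characterization of asymmetric losses for each fixed number of labels, and the corresponding theory for triplet and softmax objectives, which are not sums over pairs.
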